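\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\md}{\mathrm{d}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ti}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Hel}{d_{\mathrm H}}
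\newcommand{\mom}{\mathsf{m}}
\newcommand{\eps}{\varepsilon_{\rm score}}

\title{A short proof of the adapted Wasserstein bound for dynamic data generation: an application of the Hellinger distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aghapour, Bayraktar and Yuan bound the adapted Wasserstein distance $\AW_2$ between the law of a time series of length $T$ and the output of a sequential score-based diffusion sampler. We give a short proof of both parts of their theorem. The main step is an elementary inequality that controls $\AW_2^2$ by fourth moments and by Hellinger distances between one-step kernels at a common history. It replaces the exponential moment estimate, the tail truncation and the nonlinear recursion of the original argument. The resulting bound is also stronger: the exponent $2^{-(T-1)}$ on the score error becomes $1$, the cut-off term disappears, and no smallness condition is needed.
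\end{abstract}

\noindent\textbf{Subject Classification:} probability: diffusion, stochastic model applications; computer science: artificial intelligence.

\section{Introduction}

Multiperiod decisions, such as the rebalancing of a portfolio, are often optimized on simulated scenarios. The simulator must then reproduce what is known at each decision date, and closeness of path laws in the ordinary Wasserstein metric does not ensure this. The adapted Wasserstein metric $\AW_2$ is designed for the purpose; see \citet{PP12} and \citet{BBBE20}.

\citet{ABY}, henceforth ABY, study a simulator that produces one coordinate at a time by running a reverse diffusion conditioned on its own earlier output. Their main result, Theorem~3.2, bounds the $\AW_2$ distance between the data law $\mP$ and the generated law $\mQ$. Their guarantees for mean-variance portfolio selection rest on it. The purpose of this paper is to prove that theorem more simply.

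\subsection{Main results and contributions}

The difficulty is that the learned score is known to be accurate only on average over noisy \emph{data} histories, while the sampler feeds it \emph{generated} histories. ABY therefore compare the true kernel at one history with the learned kernel at another. They pass from total variation to $\cW_2$ by a truncation, supported by a square-exponential moment estimate for the sampler. The transport cost of the first $t$ coordinates then obeys a recursion of the form $A_{t+1}\le A_t+C\sqrt{A_t}+\text{error}$, and each period costs a square root.

We instead couple the two paths so that they stay \emph{equal} for as long as possible. Until they separate, the generated history is a data history, so the score assumption applies as it stands. The cost of separation is bounded by one application of the Cauchy--Schwarz inequality.

\begin{theorem*}[Theorem \ref{thm:main} in the main text]
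Let $\tau_0$ be the early-stopping level, $\Ti$ the diffusion horizon, $\eps$ the score error and $D$ the dissipativity constant of the network. Then
\[
\AW_2^2(\mP,\mQ)\le (K')^T\tau_0+CT^2(1+D)\big(e^{-\Ti}+\Ti^{1/2}\eps\big),
\]
where $K'$ and $C$ do not depend on $\tau_0,\Ti,\eps,D$ or $T$.
\end{theorem*}

The contributions are the following.
\begin{enumerate}
\item We prove an adapted Hellinger inequality (Lemma \ref{lem:hellinger}) by telescoping square roots of densities. This one inequality gives both the conditional bound and the path bound.
\item We recover Theorem 3.2 of ABY in full (Corollary \ref{cor:ABY}), without using any of their lemmas. The only integrability needed from the sampler is a fourth moment, and the score errors of different periods are simply added.
\item We remove the exponent $2^{-(T-1)}$ without any further hypothesis. ABY remove it, in their Proposition 3.4, when both laws are Markov with contractive kernels.
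\end{enumerate}

\subsection{Related work}

The proof draws on three lines of work.

\paragraph{Adapted total variation and transport inequalities.}
The stepwise maximal coupling that we use appears in \citet{EP24}. Its diagonal mass is computed by \citet[Lemma 3.2]{AHP25} and \citet[Lemma 2.1]{BZ25}. Closest to Lemma \ref{lem:hellinger} is \citet{Park26}, who splits the weighted cost of this coupling according to the first time of disagreement and applies the Bolley--Villani inequality. For $\AW_2$, his transport inequality requires $\int e^{\alpha|x|^4}\md\mu<\infty$, which excludes even Gaussian laws. The weighted bound of \citet{AHP25} requires uniform conditional moment bounds and has a constant that is in general exponential in $T$. The inequality of \citet{BZ25} is unweighted, so using it here calls for a truncation or loses a square root.

For $T=1$, Lemma \ref{lem:hellinger} is known. It combines \citet[Theorem 6.15]{Villani} with a Cauchy--Schwarz argument found, for example, in \citet[Lemma G.1]{SY26}; see also Lemma 3.8 of the preprint \emph{Training-free Schr\"odinger bridge data generation: A convergence analysis} (arXiv:2612.13033). We do not know of an earlier statement for $T\ge2$.

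\paragraph{Error bounds for diffusion models.}
Girsanov's theorem is the standard way to turn a score error into a relative entropy bound \citep{Song21,Chen23}. We use it as these authors and ABY do. For sequential samplers, \citet{CCHX26} add up one-step errors along data histories to obtain bounds in ordinary total variation. The dissipativity condition on the network is taken from ABY.

\paragraph{Smoothing of laws with Lipschitz kernels.}
\citet[Theorem 5.1]{Hou24}, building on \citet[Lemma 3.1]{BBBW22}, shows that Gaussian smoothing moves such a law in $\AW_1$ by at most a multiple of the noise level. ABY prove the corresponding $\AW_2$ estimate by sampling auxiliary posterior histories. Lemma \ref{lem:smoothing} is the same idea, written with the convexity of $\cW_2^2$. We claim no novelty for it.

\subsection{Organization of the paper}

Section \ref{sec:model} recalls the sampler. Section \ref{sec:main} states the error bounds and derives the theorem of ABY from them, and Section \ref{sec:conclusion} comments on their scope. Appendix \ref{app:proof} contains the proof.

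\subsection{Frequently used notation}

A path is $x^{1:T}=(x^1,\dots,x^T)\in\mR^{dT}$, and $|\cdot|$ is the Euclidean norm. For a law $\mu$ on $\mR^{dT}$, we write $\mu_{1:t}$ for the law of the first $t$ coordinates, and $\mu_x$ for the conditional law of coordinate $t+1$ given the history $x\in\mR^{dt}$. We allow $t=0$, in which case the history is empty and $\mu_x$ is the first marginal.

A coupling of $X\sim\mu$ and $Y\sim\nu$ is \emph{bicausal} if, for every $t$, $Y^{1:t}$ is independent of $X$ given $X^{1:t}$, and $X^{1:t}$ is independent of $Y$ given $Y^{1:t}$. The infimum of $\mE|X-Y|^2$ over bicausal couplings is $\AW_2^2(\mu,\nu)$, and the infimum over all couplings is $\cW_2^2(\mu,\nu)$. They agree when $T=1$.

For laws $\mu,\nu$ with densities $f,g$, put
\[
\mom(\mu):=\Big(\int|x|^4\mu(\md x)\Big)^{1/2},\qquad \Hel(\mu,\nu):=\|\sqrt f-\sqrt g\|_{L^2}.
\]
The Hellinger distance satisfies $\Hel^2(\mu,\nu)\le\min\{2,\KL(\mu|\nu)\}$, where $\KL$ is the relative entropy \citep[Section 2.4]{Tsybakov}.

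The letter $C\ge1$ denotes a constant whose value may change between occurrences. It depends only on $d$ and on the fixed constants $c,K,\delta$ of Assumptions \ref{ass:data} and \ref{ass:net}.

\section{Dynamic data generation via diffusion models}\label{sec:model}

\subsection{Conditional score matching}

Fix $0<\tau_0\le\Ti$. Let $X\sim\mP$ be the data path, let $Z\sim\N(0,I_{dT})$ be independent of $X$, and set
\[
H:=e^{-\tau_0}X+\sqrt{1-e^{-2\tau_0}}\,Z,\qquad \mP^{\tau_0}:=\cL(H).
\]
For $0\le t<T$ and $h\in\mR^{dt}$, let $\mE_h$ denote expectation for the Ornstein--Uhlenbeck process
\begin{equation}\label{eq:OU}
\md\xi_\tau=-\xi_\tau\,\md\tau+\sqrt2\,\md B_\tau,\qquad \xi_0\sim\cL(X^{t+1}\mid H^{1:t}=h),
\end{equation}
where the initial law is given by Bayes' formula. Let $p_{t+1}(\tau,\cdot|h)$ be the density of $\xi_\tau$. Given $\xi_0$, the law of $\xi_\tau$ is $\N(e^{-\tau}\xi_0,(1-e^{-2\tau})I_d)$. Since $Z^{t+1}$ is independent of $(X^{t+1},H^{1:t})$, it follows that $\xi_{\tau_0}\sim\mP^{\tau_0}_h$. We write
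\[
M_2(h):=(\mE_h|\xi_0|^2)^{1/2},\qquad E_c(h):=\mE_h\,e^{c|\xi_0|}.
\]
The Gaussian likelihood is positive and bounded, so both are finite for every $h$ under Assumption \ref{ass:data} below.

The learned scores are Borel maps $s_\theta^{t+1}(\tau,h,x)$ with values in $\mR^d$. Their errors are
\[
\ell(\tau,h):=\mE_h\big|s^{t+1}_\theta(\tau,h,\xi_\tau)-\nabla\log p_{t+1}(\tau,\xi_\tau|h)\big|^2,\qquad
\E(h):=\int_{\tau_0}^{\Ti}\ell(\tau,h)\,\md\tau .
\]

\begin{assumption}\label{ass:score}
$\mE\,\ell(\tau,H^{1:t})\le\eps^2$ for all $\tau\in[\tau_0,\Ti]$ and $0\le t<T$.
\end{assumption}

\subsection{Adaptive sampling algorithm}

Having generated $y\in\mR^{dt}$, the sampler solves, with fresh noise,
\begin{equation}\label{eq:sampler}
\md\bar Y_r=\big[\bar Y_r+2s_\theta^{t+1}(\Ti-r,y,\bar Y_r)\big]\md r+\sqrt2\,\md\bar B_r,\qquad \bar Y_0\sim\N(0,I_d),
\end{equation}
and appends $\bar Y_{\Ti-\tau_0}$ to $y$. Let $\mQ_y:=\cL(\bar Y_{\Ti-\tau_0})$. The generated law $\mQ$ is the law on $\mR^{dT}$ with these kernels. ABY denote it by $\mQ^{\Ti-\tau_0}$.

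\section{Main results}\label{sec:main}

\begin{assumption}[\bf Assumptions on the data distribution]\label{ass:data}
There are $c,K>0$ such that, for all $0\le t<T$ and $x,u\in\mR^{dt}$,
\[
\mE\,e^{c|X^{t+1}|}\le K,\qquad \cW_2(\mP_x,\mP_u)\le K|x-u|.
\]
\end{assumption}

\begin{assumption}[\bf Assumptions on the approximating network]\label{ass:net}
There are $L_{\tau_0},\delta,D>0$ such that, for all $0\le t<T$, $\tau\in[\tau_0,\Ti]$, $h,y\in\mR^{dt}$ and $x,x'\in\mR^d$,
\begin{align}
|s^{t+1}_\theta(\tau,h,x)-s^{t+1}_\theta(\tau,y,x')|&\le L_{\tau_0}(1+|x|)\big(|h-y|+|x-x'|\big),\label{eq:lip}\\
2x\cdot s^{t+1}_\theta(\tau,h,x)&\le-(1+\delta)|x|^2+D.\label{eq:diss}
\end{align}
As in ABY, $L_{\tau_0}$ may depend on $\tau_0$, and $D$ may depend on $\tau_0$, $\eps$ and $T$.
\end{assumption}

\begin{remark}\label{rem:assumptions}
\begin{enumerate}
\item These hypotheses follow from Assumptions 1--3 of ABY. We omit their Lipschitz and growth conditions on the true scores. ABY use those conditions to construct admissible networks, and the error bound does not need them.
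\item By \eqref{eq:lip} with $x=0$ and by \eqref{eq:diss}, every unit vector $v$ satisfies
\[
v\cdot s_\theta^{t+1}(\tau,h,0)\le v\cdot s_\theta^{t+1}(\tau,h,v)+L_{\tau_0}\le D/2+L_{\tau_0}.
\]
Hence $|s_\theta^{t+1}(\tau,h,x)|\le D/2+L_{\tau_0}(1+|x|)$. The drift in \eqref{eq:sampler} is therefore locally Lipschitz and of linear growth, and the sampler is well defined.
\end{enumerate}
\end{remark}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:score}--\ref{ass:net}, the following bounds hold with constants $C\ge1$ and $K'>1$ that depend only on $d,c,K,\delta$.
\begin{itemize}
\item[(1)] For all $0\le t<T$ and $h,y\in\mR^{dt}$,
\begin{equation}\label{eq:main1}
\begin{split}
\cW_2^2(\mP^{\tau_0}_h,\mQ_y)\le C\Big(&De^{-\Ti}\big(1+M_2(h)\big)+D\,\E(h)^{1/2}+e^{-c\sqrt D/4}E_c(h)\\
&+L_{\tau_0}D\,\Ti^{1/2}\big(1+M_2(h)\big)|h-y|\Big).
\end{split}
\end{equation}
\item[(2)] The generated law satisfies
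\begin{equation}\label{eq:main2}
\AW_2^2(\mP,\mQ)\le(K')^T\tau_0+CT^2(1+D)\big(e^{-\Ti}+\Ti^{1/2}\eps\big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app:proof}.
\end{proof}

The original statement follows by weakening these bounds.

\begin{corollary}[Theorem 3.2 of ABY]\label{cor:ABY}
Let Assumptions \ref{ass:score}--\ref{ass:net} hold. With $C$ and $K'$ from Theorem \ref{thm:main}, put $C_{\tau_0}:=2C(1+L_{\tau_0})$, $c':=c/4$ and $a_T:=2^{-(T-1)}$.
\begin{itemize}
\item[(1)] For $1\le t<T$ and $h,y\in\mR^{dt}$,
\begin{align*}
\cW_2^2(\mP^{\tau_0}_h,\mQ_y)\le C_{\tau_0}\Big(&De^{-\Ti}\big(1+M_2(h)\big)+e^{-c'D}+D\,\E(h)^{1/2}\\
&+e^{-c'\sqrt D}\big(1+E_c(h)\big)+D\,\Ti^{1/2}\big(1+M_2(h)\big)|h-y|\Big).
\end{align*}
\item[(2)] Suppose that $\Ti>1$, $D>1$, $C_{\tau_0}(De^{-\Ti}+e^{-c'D}+e^{-c'\sqrt D})<1$ and $C_{\tau_0}D\Ti^{1/2}\eps<1$. Then
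\[
\AW_2^2(\mP,\mQ)\le(K')^T\tau_0+C_{\tau_0}T^2D^2\Ti\Big((De^{-\Ti})^{a_T}+e^{-c'a_T\sqrt D}+\Ti^{a_T/2}(D\eps)^{a_T}\Big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
Part (1) follows from \eqref{eq:main1} term by term. In part (2), since $C_{\tau_0}>1$, the numbers $De^{-\Ti}$ and $D\Ti^{1/2}\eps$ lie in $[0,1]$, so each is at most its $a_T$-th power. Insert this in \eqref{eq:main2}, and use $1+D\le2D$ and $D^2\Ti\ge1$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(1)] (Choice of the horizon) For $\Ti=\log(1/\eps)\ge\max\{1,\tau_0\}$, the last term of \eqref{eq:main2} is at most $CT^2(1+D)\,\eps\sqrt{\log(1/\eps)}$.
\item[(2)] (Moments of the data) The proof of \eqref{eq:main2} uses the exponential moment only to bound $\max_t\mE|X^t|^4$.
\item[(3)] (The remaining exponential factor) The term $(K')^T\tau_0$ comes from $\AW_2^2(\mP,\mP^{\tau_0})$, and there exponential growth does occur. Take $d=1$, $T\ge2$ and $X^t=2^{t-T}G$ with $G\sim\N(0,1)$, so that Assumption \ref{ass:data} holds with $c=1$ and $K=4$. Under a bicausal coupling of $\tilde X\sim\mP$ and $\tilde H\sim\mP^{\tau_0}$, the variable $\tilde X^T=2^{T-1}\tilde X^1$ is independent of $\tilde H^T$ given $\tilde H^1$. Therefore
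\[
\AW_2^2(\mP,\mP^{\tau_0})\ge\Var(H^T|H^1)\ge e^{-2\tau_0}\Var(G|H^1)=\frac{e^{-2\tau_0}(1-e^{-2\tau_0})}{1-e^{-2\tau_0}+e^{-2\tau_0}4^{1-T}}.
\]
The right-hand side is asymptotic to $2\cdot4^{T-1}\tau_0$ as $\tau_0\downarrow0$.
\end{itemize}
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

The path bound uses two properties of the sampler. Its fourth moments are bounded, and its one-step laws are accurate in Hellinger distance on average over noisy data histories. Lemma \ref{lem:hellinger} applies to any autoregressive generator with densities that has these properties. Like Theorem 3.2 of ABY, our result concerns the exact solution of \eqref{eq:sampler}. For a discretized sampler, the two properties would have to be checked for the numerical scheme.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

We rely on four standard facts, which also underlie the original proof. All laws below have finite second moments.

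\begin{itemize}
\item[(F1)] For $0\le t<T$, let $\Gamma_t(x,y;\cdot)$ be a coupling of $\mu_x$ and $\nu_y$ that is Borel in $(x,y)\in\mR^{dt}\times\mR^{dt}$. The composition of these kernels is a bicausal coupling of $\mu$ and $\nu$ \citep[Proposition 5.1]{BBLZ17}. Moreover, $\AW_2$ satisfies the triangle inequality \citep{PP12,BBEP20}.
\item[(F2)] An optimal coupling for $\cW_2$ can be chosen as a Borel function of the two marginals. For mixtures, $\cW_2^2(\mu,\int\nu_a\,\kappa(\md a))\le\int\cW_2^2(\mu,\nu_a)\,\kappa(\md a)$ \citep[Corollary 5.22 and Theorem 4.8]{Villani}.
\item[(F3)] (Time reversal) For $\xi$ as in \eqref{eq:OU}, the process $U_r=\xi_{\Ti-r}$, $0\le r\le\Ti-\tau_0$, is a weak solution of $\md U_r=[U_r+2\nabla\log p_{t+1}(\Ti-r,U_r|h)]\,\md r+\sqrt2\,\md\bar B_r$ \citep{HP86}.
\item[(F4)] (Girsanov) Let $U,U'$ be weak solutions on $[0,S]$ of equations with diffusion coefficient $\sqrt2$ and Borel drifts $b,b'$ of at most linear growth, uniformly in time. Given the starting point $x$, each path law is equivalent to that of $x+\sqrt2B$ \citep[Corollary 3.5.16 and Section 5.3]{KS91}. Taking the expected logarithm of the Girsanov density gives
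\[
\KL\big(\cL(U)|\cL(U')\big)=\KL\big(\cL(U_0)|\cL(U_0')\big)+\frac14\int_0^S\mE|(b-b')(r,U_r)|^2\,\md r .
\]
\end{itemize}

\subsection{Preliminary lemmas}

The first lemma is the main step. Both kernels in it are evaluated at the same history, and that history is drawn from $\mu$.

\begin{lemma}\label{lem:hellinger}
Let $\mu,\nu$ be laws on $\mR^{dT}$ with finite fourth moments whose kernels have Lebesgue densities. Then
\[
\AW_2^2(\mu,\nu)\le4\big(\mom(\mu)+\mom(\nu)\big)\sum_{t=1}^T\eta_t,\qquad
\eta_t:=\Big(\int\Hel^2(\mu_x,\nu_x)\,\mu_{1:t-1}(\md x)\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $f_t(x^t|x^{1:t-1})$ and $g_t(x^t|x^{1:t-1})$ be jointly Borel densities of the kernels, and let $w_t:=\min\{f_t,g_t\}$. Put $f=\prod_tf_t$, $g=\prod_tg_t$ and $w=\prod_tw_t$.

At each step, couple the two kernels maximally: place their common part on the diagonal and couple the remainders independently. By (F1) this defines a bicausal coupling. By induction on $t$, it puts at least the mass $w(x)\,\md x$ on the diagonal of $\mR^{dT}\times\mR^{dT}$. This mass costs nothing, and the rest of the coupling has marginal densities $f-w$ and $g-w$. Since $|x-y|^2\le2|x|^2+2|y|^2$,
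\[
\AW_2^2(\mu,\nu)\le2\int|x|^2(f-w)\,\md x+2\int|x|^2(g-w)\,\md x .
\]
Let $\rho$ stand for either $f$ or $g$. Then $\rho-w\le2\sqrt\rho\,(\sqrt\rho-\sqrt w)$, so the Cauchy--Schwarz inequality gives
\[
\int|x|^2(\rho-w)\,\md x\le2\Big(\int|x|^4\rho\,\md x\Big)^{1/2}\|\sqrt\rho-\sqrt w\|_{L^2}.
\]
It remains to show that $\|\sqrt\rho-\sqrt w\|_{L^2}\le\sum_t\eta_t$. We telescope:
\[
\sqrt\rho-\sqrt w=\sum_{t=1}^T\sqrt{w_1\cdots w_{t-1}}\,\big(\sqrt{\rho_t}-\sqrt{w_t}\big)\sqrt{\rho_{t+1}\cdots\rho_T}.
\]
For \emph{both} choices of $\rho$, the square of the $t$-th term is at most
\[
f_1\cdots f_{t-1}\,\big(\sqrt{f_t}-\sqrt{g_t}\big)^2\,\rho_{t+1}\cdots\rho_T .
\]
Integrating this over $x^T,x^{T-1},\dots,x^1$, in that order, gives $\eta_t^2$. The triangle inequality in $L^2$ finishes the proof.
\end{proof}

The second lemma supplies the two inputs of Lemma \ref{lem:hellinger} for the diffusion sampler.

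\begin{lemma}\label{lem:onestep}
For all $0\le t<T$ and $h,y\in\mR^{dt}$, the law $\mQ_y$ has a density, and
\begin{align}
\mom(\mQ_y)&\le C(1+D),\label{eq:moment}\\
\Hel(\mP^{\tau_0}_h,\mQ_y)&\le C\Big(\E(h)^{1/2}+\big(1+M_2(h)\big)\big(e^{-\Ti}+L_{\tau_0}\Ti^{1/2}|h-y|\big)\Big).\label{eq:hel}
\end{align}
\end{lemma}

\begin{proof}
The drift in \eqref{eq:sampler} has linear growth by Remark \ref{rem:assumptions}. Thus $\mQ_y$ has a density by (F4), and all moments of $\bar Y_r$ are bounded on $[0,\Ti-\tau_0]$. Put $\varphi(r):=\mE|\bar Y_r|^4$ and $a:=D+d+2$. By It\^o's formula and \eqref{eq:diss}, $\varphi$ is absolutely continuous and, for almost every $r$,
\[
\varphi'(r)\le\mE\big[-4\delta|\bar Y_r|^4+4a|\bar Y_r|^2\big]\le-2\delta\big(\varphi(r)-a^2/\delta^2\big).
\]
Hence $\varphi\le\max\{\varphi(0),a^2/\delta^2\}$. As $\varphi(0)=d(d+2)$, this proves \eqref{eq:moment}.

The true score also has linear growth, as is well known \citep[cf.][]{PW16}. Indeed, with $v=1-e^{-2\tau}$ and $\zeta=|x-e^{-\tau}\xi_0|$,
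\[
|\nabla\log p_{t+1}(\tau,x|h)|\le\frac{\mE_h[\zeta e^{-\zeta^2/(2v)}]}{v\,\mE_h[e^{-\zeta^2/(2v)}]}\le\frac{\mE_h\zeta}{v}\le\frac{|x|+M_2(h)}{1-e^{-2\tau_0}},
\]
because an increasing and a decreasing function of $\zeta$ have nonpositive covariance. So (F4) applies to the process $U$ of (F3) and to $U'=\bar Y$. Passing to the endpoints does not increase relative entropy, and therefore
\[
\Hel^2(\mP^{\tau_0}_h,\mQ_y)\le\KL\big(\cL(\xi_\Ti)|\N(0,I_d)\big)+\int_{\tau_0}^{\Ti}\mE_h\big|s^{t+1}_\theta(\tau,y,\xi_\tau)-\nabla\log p_{t+1}(\tau,\xi_\tau|h)\big|^2\md\tau .
\]
By \eqref{eq:lip} and $\mE_h|\xi_\tau|^2\le M_2(h)^2+d$, the integral is at most
\[
2\E(h)+CL_{\tau_0}^2\Ti\big(1+M_2(h)^2\big)|h-y|^2 .
\]
For the first term, let $u:=e^{-2\Ti}$. We may assume $u\le1/2$, since otherwise \eqref{eq:hel} follows from $\Hel^2\le2\le4u$. Convexity of $\KL$ and the formula for two Gaussian laws give
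\[
\KL\big(\cL(\xi_\Ti)|\N(0,I_d)\big)\le\frac u2M_2(h)^2+\frac d2\big(-u-\log(1-u)\big)\le\frac u2\big(M_2(h)^2+d\big).
\]
Taking square roots proves \eqref{eq:hel}.
\end{proof}

The last lemma accounts for early stopping.

\begin{lemma}\label{lem:smoothing}
With $\lambda:=3(1+K^2)$, we have $\AW_2^2(\mP,\mP^{\tau_0})\le CT\lambda^T\tau_0$.
\end{lemma}

\begin{proof}
Since $1-e^{-\tau}\le\min\{1,\tau\}$,
\[
\Delta:=\mE|X-H|^2=(1-e^{-\tau_0})^2\,\mE|X|^2+(1-e^{-2\tau_0})\,dT\le CT\tau_0 .
\]
Fix $0\le t<T$. Given $(X^{1:t},H^{1:t})=(u,h)$, the variable $X^{t+1}$ has law $\mP_u$. Let $N_{u,h}$ be the law of $H^{t+1}$ under the same conditioning. For every $x\in\mR^{dt}$, the triangle inequality and Assumption \ref{ass:data} give
\[
\cW_2(\mP_x,N_{u,h})\le K|x-h|+K|h-u|+\mE\big[|X^{t+1}-H^{t+1}|^2\,\big|\,X^{1:t}=u,\,H^{1:t}=h\big]^{1/2}.
\]
Now $\mP^{\tau_0}_h$ is the mixture of the laws $N_{u,h}$ over $u\sim\cL(X^{1:t}|H^{1:t}=h)$. We square and apply (F2). For $\mP^{\tau_0}_{1:t}$-almost every $h$ and all $x$, this yields
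\[
\cW_2^2(\mP_x,\mP^{\tau_0}_h)\le3K^2|x-h|^2+\lambda\,\mE\big[|X-H|^2\,\big|\,H^{1:t}=h\big].
\]
Couple the kernels $\mP_x$ and $\mP^{\tau_0}_h$ optimally at every step. By (F1) and (F2), the result is a bicausal coupling. Let $A_t$ be its cost on the first $t$ coordinates, with $A_0=0$. Its second marginal is $\mP^{\tau_0}$, so integrating the last display gives
\[
A_{t+1}\le(1+3K^2)A_t+\lambda\Delta\le\lambda(A_t+\Delta).
\]
Hence $A_T\le(\lambda+\dots+\lambda^T)\Delta\le2\lambda^T\Delta$.
\end{proof}

\subsection{The proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(1). Put $V:=(\mE_h(1+|\xi_0|)^4)^{1/2}\ge1$, so that $\mom(\mP^{\tau_0}_h)\le CV$. Lemma \ref{lem:hellinger} with $T=1$ and \eqref{eq:moment} give
\[
\cW_2^2(\mP^{\tau_0}_h,\mQ_y)\le C(D+V)\,\Hel(\mP^{\tau_0}_h,\mQ_y).
\]
For $u\ge0$ we have $(1+u)^4\le D^2+Ce^{cu-c\sqrt D/2}$. Indeed, either $1+u\le\sqrt D$, or else $(1+u)^4\le Ce^{cu/2}\le Ce^{cu/2}e^{c(1+u-\sqrt D)/2}$. Taking $u=|\xi_0|$ and using $E_c(h)\ge1$, we get $V\le D+Ce^{-c\sqrt D/4}E_c(h)$. Since $\Hel\le\sqrt2$,
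\[
\cW_2^2(\mP^{\tau_0}_h,\mQ_y)\le CD\,\Hel(\mP^{\tau_0}_h,\mQ_y)+Ce^{-c\sqrt D/4}E_c(h).
\]
Now \eqref{eq:main1} follows from \eqref{eq:hel}.

\medskip\noindent
(2). We apply Lemma \ref{lem:hellinger} with $\mu=\mP^{\tau_0}$ and $\nu=\mQ$. Minkowski's inequality for the sum $|x|^2=\sum_t|x^t|^2$, together with Assumption \ref{ass:data} and \eqref{eq:moment}, gives
\[
\mom(\mP^{\tau_0})+\mom(\mQ)\le CT(1+D).
\]
Next, take $y=h=H^{1:t-1}$ in \eqref{eq:hel}. We have $\mE\,M_2(H^{1:t-1})^2=\mE|X^t|^2\le C$, and $\mE\,\E(H^{1:t-1})\le\Ti\eps^2$ by Assumption \ref{ass:score}. Hence $\eta_t\le C(e^{-\Ti}+\Ti^{1/2}\eps)$ for every $t$, and
\[
\AW_2^2(\mP^{\tau_0},\mQ)\le CT^2(1+D)\big(e^{-\Ti}+\Ti^{1/2}\eps\big).
\]
Finally, $\AW_2^2(\mP,\mQ)\le2\AW_2^2(\mP,\mP^{\tau_0})+2\AW_2^2(\mP^{\tau_0},\mQ)$. By Lemma \ref{lem:smoothing} and $T\le2^T$, the first term is at most $2CT\lambda^T\tau_0\le(4C\lambda)^T\tau_0$. This proves \eqref{eq:main2} with $K':=4C\lambda$.
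\end{proof}

\end{document}
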